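# Boundedness Improves the Minimax Rate in Gaussian Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonparametric instrumental variable regression commonly assume that the structural function satisfies a source condition of order $\beta$ and is bounded. The first assumption is used to set the rate, and the second to control empirical processes. We show that boundedness changes the rate as well. When the regressor and the instrument are jointly Gaussian, the minimax squared strong error under both assumptions is $n^{-\kappa}$ up to logarithmic factors. The exponent $\kappa$ is strictly larger than the classical exponent $\beta/(1+\beta)$ for every $\beta>0$, every dimension, and all canonical correlations in $(0,1)$. We determine $\kappa$ through an obstacle problem. For a scalar regressor, it is a harmonic measure in a ring bounded by a circle and a lens. A discrepancy rule attains the rate without knowing $\beta$, the correlations, or the bounds. Spectral regularization misses it by a power of $n$, even with oracle tuning and a fixed Gaussian bump as the structural function.

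## 1 Introduction

Nonparametric instrumental variable (IV) regression seeks the function $h_0$ that solves

$$
\mathbb E[Y-h_0(X)\mid Z]=0. \tag{1}
$$

With $\mathcal Th=\mathbb E[h(X)\mid Z=\cdot]$ and $r_0=\mathbb E[Y\mid Z=\cdot]$, this is the ill-posed equation $\mathcal Th_0=r_0$. Recent analyses combine two assumptions on $h_0$ (Bennett et al., 2023; Li et al., 2024; Tan and Syrgkanis, 2026). The source condition $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ converts a weak error $\|\mathcal T(\hat h-h_0)\|$ of size $\epsilon$ into a strong error $\|\hat h-h_0\|$ of size at best $\epsilon^{\beta/(1+\beta)}$. A uniform bound on $h_0$ supplies the concentration inequalities.

Tan and Syrgkanis (2026) test their discrepancy rule on a jointly Gaussian pair $(X,Z)$, with a bounded bump as the structural function, and they compute its source order exactly. This design raises a question. The exponent $\beta/(1+\beta)$ is optimal over a source ball because of perturbations along single singular functions of $\mathcal T$. Here those functions are Hermite polynomials, which the boundedness assumption excludes. Truncating a polynomial destroys its source condition. *What is the optimal rate when both assumptions hold?*

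We answer this question for Gaussian designs in every dimension. The weak error, the source condition, and the uniform bound each restrict the growth of the same entire function, the Bargmann transform of the estimation error. The first two restrictions are invariant under rotations of the complex coordinates, and together they give the classical exponent. The third breaks this symmetry, and the maximum principle turns the asymmetry into a faster rate.

The paper makes four contributions.

- We determine, up to logarithms, the largest strong error that is compatible with a given weak error under both assumptions. Its exponent $\kappa$ always exceeds $\beta/(1+\beta)$.
- For a scalar regressor, we identify $\kappa$ as a harmonic measure. We also show that an $L_p$ bound improves the stability exponent exactly when the source condition does not already imply that bound.
- We prove that $n^{-\kappa}$ is the minimax rate up to logarithms, and we attain it with an adaptive discrepancy rule.
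- In the linear design of Tan and Syrgkanis, we show that every nonnegative spectral filter is polynomially slower than this rule.

Section 2 describes the model. Section 3 states the results, and the appendices prove them.

### 1.1 Related Work

**Rates under source conditions.** The deterministic theory is covered by Engl et al. (1996). Hall and Horowitz (2005) and Chen and Reiss (2011) establish minimax rates for IV regression. In the scalar Gaussian design, the bounds of Chen and Reiss give $n^{-\beta/(1+\beta)}$. Their upper bound assumes that $\mathcal Th_0$ is bounded, while their lower bound ranges over the whole source ball. Hoderlein and Holzmann (2011) construct and analyze IV estimators that exploit joint normality.

**General classes and discrepancy principles.** Bennett et al. (2023) and Li et al. (2024) study Tikhonov estimators over bounded hypothesis classes. Tan and Syrgkanis (2026) tune these estimators by the discrepancy principle of Morozov (1966). For a critical radius $\delta_n\geqslant n^{-1/2}$, their adversarial estimator has squared strong error $\delta_n^{2\beta/(1+\beta)}$ when $\beta\leqslant1$, and its iterated version has error $\delta_n^{2\beta/(2+\beta)}$. These guarantees allow general designs, and none is faster than $n^{-\beta/(1+\beta)}$. Our rule searches over the order of a penalty. Tying the weight of that penalty to the noise level follows Cheng and Yamamoto (2000).

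**Complex-analytic methods.** Donoho and Liu (1991) relate minimax rates to moduli of continuity, and Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. Harmonic measure is the classical stability exponent for analytic continuation; see Trefethen (2020). Our sector comparison adapts an argument of Vemuri (2008), who applies the Phragmén–Lindelöf principle to the Bargmann transform in his study of Hardy's uncertainty principle. The use of the Ohsawa–Takegoshi theorem to recover a plurisubharmonic function from holomorphic ones is due to Demailly (1992). To our knowledge, the effect of boundedness on the source-condition exponent has not been identified before.

## 2 Preliminaries

**Problem formulation.** We observe $n$ independent copies of $(X,Z,Y)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfying (1).

**Assumption 2.1 (Gaussian design).** The pairs $(X_j,Z_j)$, $j=1,\dots,d$, are independent and standard bivariate normal, with unknown correlations $\rho_j\in(0,1)$.

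Every nondegenerate Gaussian pair with an invertible cross-covariance has this form in canonical coordinates. We treat those coordinates as known.

Let $\phi_k$, $k\in\mathbb N_0^d$, be the orthonormal Hermite polynomials, and write $u_k=\langle u,\phi_k\rangle$ and $\rho^{bk}=\prod_j\rho_j^{bk_j}$. Mehler's formula gives $\mathcal T\phi_k=\rho^k\phi_k$. For real $b$, define

$$
\|u\|_{(b)}^2=\sum_k\rho^{-2bk}|u_k|^2 .
$$

Then $\|u\|_{(0)}=\|u\|$ is the strong norm and $\|u\|_{(-1)}=\|\mathcal Tu\|$ is the weak norm. Under the source condition, $\|h_0\|_{(\beta)}=\|w_0\|$.

**Assumption 2.2 (Source condition).** For some $\beta>0$ and $M>0$, $\|h_0\|_{(\beta)}\leqslant M$.

**Assumption 2.3 (Boundedness).** We have $\|h_0\|_\infty\leqslant M$ and $\mathbb E[(Y-h_0(X))^2\mid Z]\leqslant M^2$.

Let $\mathcal P(\rho,\beta,M)$ be the set of laws satisfying (1) and Assumptions 2.1–2.3.

**Linear inverse problems.** By Hölder's inequality, $b\mapsto\log\|u\|_{(b)}$ is convex. We refer to this fact as interpolation. It gives

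$$
\|u\|\leqslant\|\mathcal Tu\|^{\beta/(1+\beta)}\,\|u\|_{(\beta)}^{1/(1+\beta)}, \tag{2}
$$

with equality for every $\phi_k$. To measure the effect of a further bound, define for $p\in(2,\infty]$ the modulus

$$
\mathfrak m_p(\epsilon)=\sup\bigl\{\|u\|:\ \|\mathcal Tu\|\leqslant\epsilon,\ \|u\|_{(\beta)}\leqslant1,\ \|u\|_{L_p(X)}\leqslant1\bigr\}.
$$

The supremum is over real functions. Allowing complex functions changes it by at most a factor $\sqrt2$, so we use complex functions freely in lower bounds.

**The Bargmann transform.** Let $\varphi(v)=(2\pi)^{-d/2}e^{-v^\top v/2}$. For $z\in\mathbb C^d$, set

$$
F_u(z)=\sum_k u_k\frac{z^k}{\sqrt{k!}}=\int_{\mathbb R^d}u(v)\,\varphi(v-z)\,dv
$$

(Bargmann, 1961). Orthogonality of the monomials and the Cauchy–Schwarz inequality give

$$
\|u\|_{(b)}^2=\pi^{-d}\!\int_{\mathbb C^d}|F_u(R^{-b}z)|^2e^{-|z|^2}dz,
\qquad
|F_u(z)|\leqslant\|u\|_{(b)}\,e^{|R^bz|^2/2}, \tag{3}
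$$

where $R=\operatorname{diag}(\rho_1,\dots,\rho_d)$. For $z=x+iy$, the integral representation gives

$$
|F_u(z)|\leqslant e^{|y|^2/2}\int|u(v)|\,\varphi(v-x)\,dv\leqslant\|u\|_\infty\, e^{|y|^2/2}. \tag{4}
$$

**Notation.** We write $\mathbb E_n$ for the sample average and $|\cdot|$ for the Euclidean norm. The measure $\mu$ is the probability law on $\mathbb R^d$ with density proportional to $(1+|v|^2)^{-d}$, and $\|\cdot\|_\mu$ is its $L_2$ norm. Thus $\|u\|_\mu\leqslant\|u\|_\infty$. A function on $\mathbb C^d$ is plurisubharmonic (psh) if it is upper semicontinuous and subharmonic on every complex line. Positive constants $c,C$, and the meaning of "sufficiently large", may depend on $(d,\rho,\beta,M)$ and, where it appears, on $p$.

## 3 Minimax Rates and Adaptive Regularization

We first compute the modulus. We then show that it determines the statistical rate and compare that rate with spectral regularization.

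### 3.1 The Stability Exponent

If $u$ is feasible for $\mathfrak m_\infty(e^{-L})$, then (3) and (4) show that the psh function $\log|F_u|$ lies below the obstacle

$$
\Phi_L(z)=\min\Bigl\{\tfrac12|R^{-1}z|^2-L,\ \ \tfrac12|R^\beta z|^2,\ \ \tfrac12|\operatorname{Im}z|^2\Bigr\}.
$$

Let $U$ be the largest psh function below $\Phi_1$. It exists because $\Phi_1$ is continuous and at least $-1$. Define

$$
\kappa=\kappa(\rho,\beta)=\min_{z\in\mathbb C^d}\Bigl\{\tfrac12|z|^2-U(z)\Bigr\}. \tag{5}
$$

The minimum is attained, since the function in braces is lower semicontinuous and at least $c|z|^2$.

**Theorem 3.1 (Sharp stability).** *Under Assumption 2.1, for every $\beta>0$ and all sufficiently small $\epsilon$,*

$$
c\,\epsilon^\kappa\{\log(1/\epsilon)\}^{-2d}\leqslant\mathfrak m_\infty(\epsilon)\leqslant C\,\epsilon^\kappa\{\log(1/\epsilon)\}^{d}.
$$

*Moreover, $\kappa>\beta/(1+\beta)$.*

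On bounded functions, (2) therefore loses a power of the weak error, however strong the instrument and however large the source order.

### 3.2 The Scalar Exponent as a Harmonic Measure

For $d=1$, the obstacle problem reduces to a Dirichlet problem in a fixed planar domain. Let $E_p\subset\mathbb C$ be the closed disc with diameter $[-1,1/(p-1)]$, so that $E_\infty$ has diameter $[-1,0]$. Define the lens and the ring

$$
\Lambda_p=\{|w|\leqslant\rho^{2\beta}\}\cap E_p,
\qquad
\Omega_p=\{|w|<\rho^{-2}\}\setminus\Lambda_p .
$$

Let $\omega_p$ be the harmonic function on $\Omega_p$ with boundary values $1$ on the outer circle and $0$ on $\partial\Lambda_p$.

**Theorem 3.2 (Scalar exponent).** *Let $d=1$ and $p\in(2,\infty]$. As $\epsilon\downarrow0$,*

$$
\mathfrak m_p(\epsilon)=\epsilon^{\,\omega_p(-1)+o(1)} .
$$

*In particular, $\kappa=\omega_\infty(-1)$. The exponent $\omega_p(-1)$ equals $\beta/(1+\beta)$ if $p\leqslant1+\rho^{-2\beta}$, and it is strictly larger otherwise.*

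Thus $\kappa$ is the probability that planar Brownian motion started at $-1$ reaches radius $\rho^{-2}$ before it hits the lens $\Lambda_\infty$. The classical exponent is the same probability with the lens replaced by the whole disc $\{|w|\leqslant\rho^{2\beta}\}$. In dimension $d$, functions of one coordinate show that $\kappa$ is at most the smallest scalar exponent, so $\kappa<1$.

The threshold for $p$ is the hypercontractivity threshold of Nelson (1973): the source ball is bounded in $L_p$ exactly when $p\leqslant1+\rho^{-2\beta}$. Every higher moment bound improves stability. For example, a fourth-moment bound helps whenever $\rho^{2\beta}>1/3$.

**Corollary 3.3 (Size of the improvement).** *Let $d=1$ and fix $\rho$. Then*

$$
\lim_{\beta\downarrow0}\frac{\kappa}{\beta}=\frac{4\log(1/\rho)}{\sqrt{1-\rho^4}\,\operatorname{arccosh}(\rho^{-2})},
\qquad
\lim_{\beta\to\infty}\Bigl(\frac{\kappa}{1-\kappa}-\beta\Bigr)=\frac{\log(3\sqrt3/4)}{2\log(1/\rho)} .
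$$

The first limit is about $1.26$ at $\rho=0.65$ and tends to $2$ as $\rho\downarrow0$. For weak instruments and small source orders, boundedness nearly doubles the exponent. The second limit expresses the gain as additional source smoothness. It is about $0.30$, $0.59$, and $2.55$ at $\rho=0.65$, $0.8$, and $0.95$.

### 3.3 Adaptive Estimation via a Discrepancy Rule

Theorem 3.1 applies only if the estimator inherits both restrictions on $h_0$. We enforce the source condition with a penalty of unknown order. For boundedness, a quadratic penalty under the heavy-tailed law $\mu$ turns out to suffice.

Set $\ell=\log n$, $K=\lceil\ell^2\rceil$, and $\mathcal K=\{0,\dots,K\}^d$. Let $\hat r_k=\mathbb E_n[Y\phi_k(Z)]$, and let $\hat\rho_j$ be $\mathbb E_n[X_jZ_j]$ clipped to $[1/n,1-1/n]$. Define the discrepancy and the penalized criterion by

$$
D_n(h)=\sum_{k\in\mathcal K}(\hat r_k-\hat\rho^kh_k)^2,
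\qquad
J_n(h;b)=D_n(h)+\frac1n\Bigl\{\sum_k\hat\rho^{-2bk}h_k^2+\|h\|_\mu^2\Bigr\}.
$$

For each $b$, minimizing $J_n$ is a ridge regression with $|\mathcal K|$ observations in the Hilbert space normed by the penalty. The minimizer $\hat h_b$ is unique.

> **Algorithm 1: Discrepancy rule for the source order**
>
> 1. Set the noise level $A_n=\ell^{2d+1}/n$.
> 2. For $b=K/\ell,(K-1)/\ell,\dots,1/\ell$, compute $\hat h_b$.
> 3. Return the first $\hat h_b$ with $J_n(\hat h_b;b)\leqslant\frac32A_n$.
> 4. If there is none, return $0$.

**Theorem 3.4 (Adaptive minimax rate).** *Fix $(\rho,\beta,M)$ and let $n$ be sufficiently large.*

*(i) Under every $P\in\mathcal P(\rho,\beta,M)$, with probability at least $1-C/\log n$, the output $\hat h$ of Algorithm 1 satisfies*

$$
\|\hat h-h_0\|^2\leqslant C\,n^{-\kappa}(\log n)^{4d+2},
\qquad
\|\mathcal T(\hat h-h_0)\|^2\leqslant C\,n^{-1}(\log n)^{2d+2}.
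$$

*(ii) Every estimator $\tilde h$, including one that knows $(\rho,\beta,M)$, satisfies*

$$
\sup_{P\in\mathcal P(\rho,\beta,M)}P\Bigl(\|\tilde h-h_0\|^2\geqslant c\,n^{-\kappa}(\log n)^{-4d}\Bigr)\geqslant\frac14 .
$$

*This remains true if the supremum is restricted to laws with $|Y|\leqslant M$.*

**Remark 3.5 (The singular values do not determine the rate).** Let $(X,Z)$ have density $\pi^{-2}\{1+2\sum_{k\geqslant1}\rho^k\cos(kx)\cos(kz)\}$ on $[0,\pi]^2$. The expression in braces is an average of two Poisson kernels, so it is positive. The operator has singular values $\rho^k$ and is unitarily equivalent to the scalar Gaussian operator. Here the perturbations $\rho^{k\beta}\cos(kx)$ are bounded, and the proof of Theorem 3.4(ii) gives the lower bound $cn^{-\beta/(1+\beta)}$. Under Assumptions 2.2 and 2.3, the two designs therefore have different minimax exponents.

### 3.4 Application to the Gaussian Bump Design

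The linear design of Tan and Syrgkanis (2026) has $d=1$ and

$$
X=\rho Z+\sqrt{1-\rho^2}\,V,\qquad Y=h_s(X)+aV+\sigma\varepsilon .
$$

Here $Z,V,\varepsilon$ are independent standard normal variables, $\sigma>0$, and $h_s$ is $e^{-x^2/(2s^2)}$ after centering and scaling. They show that $h_s$ satisfies the source condition exactly when

$$
\beta<\beta_s:=\frac{\log(1+s^2)}{2\log(1/\rho)} .
$$

Call a function of the form $\sum_kg_k\hat r_k\phi_k$ with all $g_k\geqslant0$ a *spectral estimate*. The weights may depend on the data and on $h_s$. This includes Tikhonov regularization, iterated Tikhonov regularization, Landweber iteration, and spectral cutoff applied to $(\hat r_k)$, with any tuning rule.

**Proposition 3.6 (Spectral estimates are polynomially slower).** *There is $c>0$, depending on $(\rho,s,a,\sigma)$, such that for all large $n$, with probability at least $c$, every spectral estimate $h$ satisfies*

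$$
\|h-h_s\|^2\geqslant c\,n^{-\beta_s/(1+\beta_s)}(\log n)^{-1/2}.
$$

*For every $\eta>0$, Algorithm 1 satisfies $\|\hat h-h_s\|^2\leqslant n^{-\kappa(\rho,\beta_s)+\eta}$ with probability tending to one.*

The separation holds at a single fixed distribution. A filter cannot recover a coefficient once the sign of $\hat r_k$ is lost in the noise. The penalty $\|h\|_\mu^2$ couples the coefficients, so accurately measured coefficients carry information about later ones. The proposition does not cover estimators constrained to a general hypothesis class, since a constraint can also couple coefficients.

## 4 Conclusion

In Gaussian IV models, a uniform bound on the structural function raises the minimax exponent from $\beta/(1+\beta)$ to the value $\kappa$ in (5). A discrepancy rule with one additional quadratic penalty attains this exponent adaptively. The results are asymptotic, and the logarithmic factors in the upper and lower bounds do not match. For finite $p$, we have determined the scalar stability exponent but not the random-design minimax rate. Remark 3.5 shows that the improvement depends on the singular functions, and it remains open which other designs share it.

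## Appendix A. Proof of the Stability Theorem

Write $z=x+iy$ and $\tau=\min_j\rho_j^\beta$. Since $\Phi_L(z)=L\Phi_1(z/\sqrt L)$, the largest psh function below $\Phi_L$ is $U_L(z)=LU(z/\sqrt L)$. By (5),

$$
U_L(z)\leqslant\tfrac12|z|^2-\kappa L, \tag{6}
$$

with equality at a point $z_L$ satisfying $|z_L|^2\leqslant CL$. Also $\kappa\leqslant1$, because $U\geqslant-1$.

The first lemma lets us absorb polynomial factors into the obstacle.

**Lemma A.1 (Absorbing a small quadratic term).** *Let $0<\eta\leqslant\tau^2/8$ and $t=(1-4\eta/\tau^2)^{1/2}$. Then*

$$
\Phi_L(tz)+\eta|z|^2-\eta\operatorname{Re}(z^\top z)\leqslant\Phi_L(z).
$$

*Proof.* We have $|z|^2-\operatorname{Re}(z^\top z)=2|y|^2$. Each of the three quadratic forms $Q$ in $\Phi_L$ satisfies $Q(z)\geqslant\tau^2|y|^2/2$. Hence $Q(tz)=Q(z)-4\eta\tau^{-2}Q(z)\leqslant Q(z)-2\eta|y|^2$. ∎

We state the upper bound in the slightly stronger form that Algorithm 1 requires.

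**Lemma A.2 (Upper bound).** *Let $L$ be sufficiently large. If $\|\mathcal Tu\|\leqslant e^{-L}$, $\|u\|_{(\beta-2/L)}\leqslant1$, and $\|u\|_\mu\leqslant1$, then $\|u\|\leqslant CL^de^{-\kappa L}$.*

*Proof.* The first inequality in (4) and the Cauchy–Schwarz inequality give

$$
|F_u(z)|\leqslant C(1+|x|)^de^{|y|^2/2}\leqslant CL^{d/2}e^{|y|^2/2+|z|^2/L}.
$$

Combine this with (3) and the bound $|R^{\beta-2/L}z|^2\leqslant|R^\beta z|^2+C|z|^2/L$. For suitable constants, $F=F_u/(CL^{d/2})$ and $\eta=C_1/L$ satisfy

$$
\log|F(z)|\leqslant\Phi_L(z)+\eta|z|^2. \tag{7}
$$

The function $z\mapsto\log|F(tz)|-\eta\operatorname{Re}(z^\top z)$ is psh. By Lemma A.1 it lies below $\Phi_L$, and therefore below $U_L$. Since $t^{-2}=1+O(1/L)$, (6) yields

$$
|F(z)|^2e^{-|z|^2}\leqslant\exp\{-2\kappa L+C|z|^2/L\}.
$$

For any fixed $C_2$, the integral of the left side over $\{|z|^2\leqslant C_2L\}$ is thus at most $CL^de^{-2\kappa L}$.

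By (7) and the second term of $\Phi_L$, we also have $|F(z)|^2e^{-|z|^2}\leqslant e^{-c|z|^2}$. If $C_2$ is large enough, the integral over the complement is at most $Ce^{-2L}\leqslant Ce^{-2\kappa L}$. The identity in (3) with $b=0$ completes the proof. ∎

For the lower bound we use the extension theorem of Ohsawa and Takegoshi (1987) in the following form. Let $\psi$ be psh on $\mathbb C^j$, and let $f$ be holomorphic on a hyperplane $\{z_j=a\}$. Then $f$ has an entire extension $F$ with

$$
\int_{\mathbb C^j}\frac{|F|^2e^{-\psi}}{(1+|z_j-a|^2)^2}\leqslant C_0\int_{\{z_j=a\}}|f|^2e^{-\psi},
$$

where $C_0$ is an absolute constant. For $j=1$, the integral on the right is evaluation at $a$.

**Lemma A.3 (Lower bound).** *For sufficiently large $L$, $\mathfrak m_\infty(e^{-L})\geqslant cL^{-2d}e^{-\kappa L}$.*

*Proof.* Apply the extension theorem one coordinate at a time, starting from the point $z_L$ and the weight $2U_L$. Each term $2\log(1+|z_j-a|^2)$ is psh, so it can be added to the weight at the next step. We obtain an entire function $F$ with

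$$
F(z_L)=e^{U_L(z_L)},\qquad\int|F|^2e^{-2U_L}(1+|z-z_L|)^{-4d}\,dz\leqslant C .
$$

The obstacle $\Phi_L\geqslant U_L$ varies by at most $C$ on the ball of radius $1/(1+|z|)$ around $z$. The mean-value inequality for $|F|^2$ on that ball gives

$$
|F(z)|\leqslant C(\sqrt L+|z|)^{3d}e^{\Phi_L(z)}\leqslant C_3L^{3d/2}e^{\Phi_L(z)+|z|^2/(2L)} .
$$

Take $\eta=1/L$ in Lemma A.1 and put $\tilde F(z)=F(tz)e^{-z^\top z/L}/(C_3L^{3d/2})$. Then

$$
|\tilde F(z)|\leqslant\exp\{\Phi_L(z)-|z|^2/(2L)\}. \tag{8}
$$

Define $u$ through the Taylor coefficients of $\tilde F$, so that $F_u=\tilde F$. By (3) and (8),

$$
\|u\|_{(\beta)}\leqslant CL^{d/2},\qquad\|\mathcal Tu\|\leqslant CL^{d/2}e^{-L}.
$$

The identity $\sqrt{k!}\,\phi_k(x)=\int(x+iy)^k\varphi(y)\,dy$ gives $u(x)=\int\tilde F(x+iy)\varphi(y)\,dy$. Summation and integration may be interchanged because the series is dominated by $\|u\|_{(\beta)}e^{|R^\beta(x+iy)|^2/2}$, which is integrable against $\varphi(y)$. The third term of the obstacle in (8) now gives $\|u\|_\infty\leqslant L^{d/2}$.

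Finally, the pointwise bound in (3) and equality in (6) at $z_L$ give

$$
\|u\|\geqslant|\tilde F(z_L/t)|\,e^{-|z_L|^2/(2t^2)}\geqslant cL^{-3d/2}e^{-\kappa L}.
$$

Dividing $u$ by $CL^{d/2}$ proves the claim. ∎

It remains to prove that $\kappa>\beta/(1+\beta)$. The next lemma shows that boundedness strictly improves the source bound on a cone that is slightly wider than $\{\operatorname{Re}(v^\top v)\geqslant0\}$.

**Lemma A.4 (Gain on a cone).** *Let $\vartheta=\arcsin(\tau^2)$, $\gamma=\max\{\tau^2,\cos(\vartheta/2)\}<1$, and $f(v)=U(R^{-\beta}v)$. If $\operatorname{Re}(v^\top v)\geqslant-\sin(\vartheta/2)|v|^2$, then $f(v)\leqslant\gamma|v|^2/2$.*

*Proof.* The obstacle gives, for all $v\in\mathbb C^d$,

$$
f(v)\leqslant\min\Bigl\{\frac{|v|^2}{2},\ \frac{|\operatorname{Im}v|^2}{2\tau^2}\Bigr\}. \tag{9}
$$

Let $v=x+iy\neq0$, and define $\theta\in[0,\pi/2]$ by $|y|=|v|\sin\theta$. Then $\operatorname{Re}(v^\top v)=|v|^2\cos2\theta$, so the hypothesis says that $\theta\leqslant\pi/4+\vartheta/4$. If $\theta\leqslant\vartheta$, (9) gives $f(v)\leqslant\tau^2|v|^2/2$.

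Suppose that $\theta>\vartheta$. The real vectors $e_\pm=\frac12(x/\cos\theta\pm y/\sin\theta)$ are orthogonal, and the holomorphic curve $v(\zeta)=\zeta e_++\zeta^{-1}e_-$ passes through $v$ at $\zeta=e^{i\theta}$. For $\zeta=re^{i\alpha}$,

$$
|v(\zeta)|^2=N(r):=r^2|e_+|^2+r^{-2}|e_-|^2,\qquad|\operatorname{Im}v(\zeta)|^2=N(r)\sin^2\alpha .
$$

The function $H(\zeta)=\frac12N(r)\sin(2\alpha-\vartheta)$ is harmonic. By (9), $f(v(\zeta))\leqslant H(\zeta)$ on the two rays $\alpha=\vartheta$ and $\alpha=\pi/4+\vartheta/2$.

In the variable $\log\zeta$, these rays bound a strip of width less than $\pi/4$. In that strip the subharmonic function $f(v(\zeta))-H(\zeta)$ is at most a constant times $e^{2|\log r|}$. The Phragmén–Lindelöf principle allows any growth exponent below $\pi$ divided by the width, so the difference is nonpositive throughout. Consequently,

$$
f(v)\leqslant\tfrac12|v|^2\sin(2\theta-\vartheta)\leqslant\tfrac12|v|^2\cos(\vartheta/2).\qquad∎
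$$

*Proof of Theorem 3.1.* Lemmas A.2 and A.3 with $L=\log(1/\epsilon)$ give the bounds on the modulus.

For the strict inequality, fix $z\neq0$ and set

$$
q(t)=|z|^{-2}\operatorname{Re}\sum_jz_j^2\rho_j^{2it},\qquad
\delta=\sin(\vartheta/2),\qquad
S=\frac{1}{\delta\min_j\log(1/\rho_j)} .
$$

We have $q\leqslant1$, and direct integration shows that the average of $q$ over $[-S,S]$ is at least $-\delta/2$. Hence $q(t)\geqslant-\delta$ on a fraction at least $\delta/4$ of this interval. At each such $t$, Lemma A.4 applies to $v=R^{it}z$.

The function $g(\zeta)=U(R^\zeta z)$ is subharmonic, and it is bounded on the strip $-\beta\leqslant\operatorname{Re}\zeta\leqslant1$. On the right edge, $g\leqslant|z|^2/2-1$. On the left edge, $g(-\beta+it)=f(R^{it}z)\leqslant|z|^2/2$, and this improves to $\gamma|z|^2/2$ whenever $q(t)\geqslant-\delta$.

Seen from $0$, the right edge has harmonic measure $\beta/(1+\beta)$. On the segment $-\beta+i[-S,S]$, harmonic measure has a density bounded away from zero. Bounding $g(0)$ by the Poisson integral of its boundary values therefore gives

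$$
\tfrac12|z|^2-U(z)\geqslant\frac{\beta}{1+\beta}+c|z|^2,
$$

with $c$ independent of $z$. The first term of the obstacle also gives $\frac12|z|^2-U(z)\geqslant1-C|z|^2$. The larger of these two bounds exceeds $\beta/(1+\beta)$ by a positive constant, uniformly in $z$. ∎

## Appendix B. Proofs of Section 3.2

Let $\zeta(w)=w/(1+w)$. The interior of $E_p$ is $\{\operatorname{Re}\zeta<1/p\}$, and its exterior is $\{\operatorname{Re}\zeta>1/p\}$. For $j\in\{0,1\}$, set $a_{2k+j}=\sqrt{(2k+j)!}/(2^kk!)$. Then $a_{2k}\leqslant1$, $a_{2k}\asymp(k+1)^{-1/4}$, and $a_{2k+1}\asymp(k+1)^{1/4}$. For $|w|<1$,

$$
\psi^{(j)}_w(x):=\frac{x^j\,e^{\zeta(w)x^2/2}}{(1+w)^{j+1/2}}=\sum_{k\geqslant0}a_{2k+j}\,w^k\phi_{2k+j}(x), \tag{10}
$$

since both sides have Bargmann transform $z^je^{wz^2/2}$. We drop the subscript $p$ from $\Lambda_p$, $\Omega_p$, and $\omega_p$, and extend $\omega$ by zero on $\Lambda$. Write $\omega_*=\omega(-1)\in(0,1)$.

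**Lemma B.1 (The least favorable point).** *The minimum of $\omega$ on the unit circle is $\omega_*$.*

*Proof.* Fix $w_1\neq-1$ on the unit circle. Let $w\mapsto w^\dagger$ be the reflection, in a line through the origin, that exchanges $-1$ and $w_1$. Let $H$ be the open half-plane bounded by this line that contains $-1$.

The center of $E_p$ is negative, so it lies in $H$. For $w\in H$, it follows that $w^\dagger\in\Lambda$ implies $w\in\Lambda$. Thus $\omega(w^\dagger)-\omega(w)$ is harmonic on $H\cap\Omega$. It vanishes on the line and on the outer circle, and it is nonnegative on $\partial\Lambda$. The maximum principle gives $\omega(w_1)\geqslant\omega(-1)$. ∎

*Proof of Theorem 3.2.* Fix $0<\eta<\min\{\omega_*,\beta/2\}$.

*Upper bound.* Let $u$ be feasible for $\mathfrak m_p(\epsilon)$ with $\epsilon<1$, and define

$$
G_j(w)=\sum_{k\geqslant0}a_{2k+j}\,u_{2k+j}\,w^{-k},\qquad j\in\{0,1\}.
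$$

The source bound makes this series analytic on $\{|w|>\rho^{2\beta}\}$. For $|w|>1$, (10) gives

$$
G_j(w)=\mathbb E\bigl[u(X)\psi^{(j)}_{1/w}(X)\bigr]=\frac{\zeta(w)^{j+1/2}}{\sqrt{2\pi}}\int x^ju(x)\,e^{-\zeta(w)x^2/2}\,dx .
$$

By Hölder's inequality and the $L_p$ bound, the last expression is analytic outside $E_p$. The two representations agree on the complement of the union of the two discs, which is connected. Hence $G_j$ is analytic on $\mathbb C\setminus\Lambda$. The same estimates bound it on each compact subset, uniformly over feasible $u$. In particular, $|G_j|\leqslant C_\eta$ on $\{\omega=\eta\}$.

On the outer circle $|w|=\rho^{-2}$, the Cauchy–Schwarz inequality and interpolation give

$$
|G_j|\leqslant C_\eta\|u\|_{(-1+\eta)}\leqslant C_\eta\epsilon^{1-\eta}.
$$

The maximum principle for $\log|G_j|$ on $\{\omega>\eta\}$ now gives $|G_j|\leqslant C_\eta\epsilon^{\omega-\eta}$ there. By Lemma B.1 and Cauchy's estimate on the unit circle, $a_m|u_m|\leqslant C_\eta\epsilon^{\omega_*-\eta}$ for every $m$. Therefore $\|u\|_{(-\eta)}\leqslant C_\eta\epsilon^{\omega_*-\eta}$. Interpolating with the source bound yields

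$$
\mathfrak m_p(\epsilon)\leqslant C_\eta\,\epsilon^{(\omega_*-\eta)\beta/(\beta+\eta)}. \tag{11}
$$

*Lower bound.* The ring $\Omega$ is bounded by two piecewise smooth Jordan curves. It therefore has a conformal map $\Psi$ onto an annulus $\{q<|\cdot|<1\}$, continuous up to the boundary, with $|\Psi|=1$ on $\partial\Lambda$. Necessarily $|\Psi|=q^\omega$.

Let $N$ be the smallest integer with $\rho^{-2}q^N\leqslant\epsilon$. On $\{\rho^{2\beta}<|w|<\rho^{-2}\}\subseteq\Omega$, expand

$$
\Psi(w)^N=\sum_{k\geqslant0}m_kw^{-k-1}+\sum_{k\geqslant0}m_k'w^k,
\qquad
m_k=\frac1{2\pi i}\oint_{\partial\Lambda}w^k\Psi(w)^N\,dw .
$$

Parseval's identity on circles approaching the two edges of this annulus gives

$$
\sum_k|m_k|^2\rho^{-4\beta(k+1)}\leqslant1,\qquad
\sum_k|m_k|^2\rho^{4(k+1)}\leqslant q^{2N},\qquad
|m_k'|\leqslant q^N\rho^{2k}. \tag{12}
$$

Evaluating the expansion at $w=-1$ shows that, for small $\epsilon$,

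$$
\sum_k|m_k|\geqslant q^{N\omega_*}-Cq^N\geqslant c\,\epsilon^{\omega_*}.
$$

Now define a mixture of Gaussian functions with complex widths,

$$
u=\frac1{2\pi i}\oint_{\partial\Lambda}\psi^{(0)}_{\rho^{2\eta}w}\,\Psi(w)^N\,dw .
$$

By (10), its odd coefficients vanish and $u_{2k}=a_{2k}\rho^{2k\eta}m_k$. By (12), $\|u\|_{(\beta)}\leqslant1$ and $\|\mathcal Tu\|\leqslant\epsilon$.

If $p=\infty$, then $\rho^{2\eta}\Lambda\subseteq\Lambda$, and $\|\psi_w^{(0)}\|_\infty\leqslant(1-\rho^{2\beta})^{-1/2}$ for $w\in\Lambda$. If $p<\infty$, then $\rho^{2\eta}\Lambda$ is a compact subset of the interior of $E_p$, on which $\|\psi_w^{(0)}\|_{L_p}$ is bounded. In both cases $\|u\|_{L_p}\leqslant C_\eta$.

The Cauchy–Schwarz inequality and interpolation give

$$
\sum_k|m_k|\leqslant C_\eta\|u\|_{(2\eta)}\leqslant C_\eta\|u\|^{1-2\eta/\beta}.
$$

After rescaling $u$ by a constant, we obtain

$$
\mathfrak m_p(\epsilon)\geqslant c_\eta\,\epsilon^{\omega_*/(1-2\eta/\beta)}. \tag{13}
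$$

Since $\eta$ is arbitrarily small, (11) and (13) identify the exponent.

*The threshold.* The lens equals the disc $\{|w|\leqslant\rho^{2\beta}\}$ exactly when $\rho^{2\beta}\leqslant1/(p-1)$. In that case,

$$
\omega(w)=\frac{\log(|w|\rho^{-2\beta})}{\log(\rho^{-2-2\beta})},\qquad\text{so}\qquad\omega_*=\frac{\beta}{1+\beta}.
$$

Otherwise $\omega$ is positive on an arc of the circle $|w|=\rho^{2\beta}$. By the strong maximum principle, it then strictly exceeds the displayed function on the annulus, and in particular at $-1$. ∎

*Proof of Corollary 3.3.* Let $p=\infty$ and $r=\rho^2$.

For the first limit, put $\nu=\sqrt{1-r^2}$, $\delta=1-r^\beta$, and

$$
\omega_0(w)=\frac{1}{\operatorname{arccosh}(1/r)}\log\left|\frac{1+(1+\nu)w}{1+(1-\nu)w}\right| .
$$

Direct calculation shows that $\omega_0=0$ on $\partial E_\infty$ and $\omega_0=1$ on $|w|=1/r$. Its gradient at $-1$ has length $B=2/\{\nu\operatorname{arccosh}(1/r)\}$. For small $\beta$, both singularities of $\omega_0$ lie outside $\overline\Omega$.

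The harmonic function $\omega-\omega_0$ equals $\kappa$ at $-1$. Its boundary values vanish except on the arc $\{|w|=1-\delta\}\cap E_\infty$, where they lie in $[0,C\delta]$. All boundary points within distance $\delta^{3/4}$ of $-1$ belong to this arc. They lie at depth $\delta+O(\delta^{3/2})$ inside $E_\infty$, so the boundary value there is $B\delta(1+o(1))$.

The point $-1$ is at distance $\delta$ from the connected set $\Lambda$. By Beurling's estimate (Garnett and Marshall, 2005), the boundary outside the disc of radius $\delta^{3/4}$ around $-1$ has harmonic measure at most $C(\delta/\delta^{3/4})^{1/2}=o(1)$. Thus $\kappa\sim B\delta\sim B\beta\log(1/r)$, which is the first limit.

For the second limit, the convex sets $r^{-\beta}\Lambda$ converge to the unit half-disc as $\beta\to\infty$. The half-disc has logarithmic capacity $4/(3\sqrt3)$ (Ransford, 1995). Hence

$$
\Gamma:=-\log\operatorname{cap}\Lambda=\beta\log(1/r)+\log(3\sqrt3/4)+o(1).
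$$

Let $G$ be the Green function of the exterior of $\Lambda$ with pole at infinity. Its representation by the equilibrium measure gives $G(w)=\log|w|+\Gamma+O(r^\beta)$ for $|w|\geqslant1$. Comparing $\omega$ with constant multiples of $G$ by the maximum principle gives

$$
\kappa=\frac{\Gamma+O(r^\beta)}{\Gamma+\log(1/r)+O(r^\beta)} .
$$

Since $\Gamma r^\beta\to0$, we have $\kappa/(1-\kappa)=\Gamma/\log(1/r)+o(1)$. ∎

## Appendix C. Proofs of Sections 3.3 and 3.4

*Proof of Theorem 3.4(i).* The proof shows that a grid point just below $\beta$ passes the test. It then applies Lemma A.2 to the selected candidate.

Assumption 2.3 gives $\mathbb E[Y^2\mid Z]\leqslant4M^2$. Thus $\hat r_k$ has mean $\rho^kh_{0,k}$ and variance at most $4M^2/n$. By Markov's inequality, with probability at least $1-C/\ell$,

$$
\sum_{k\in\mathcal K}(\hat r_k-\rho^kh_{0,k})^2\leqslant\frac{A_n}{4},
\qquad
|\hat\rho-\rho|^2\leqslant\frac{\ell}{n}.
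$$

We work on this event. Because each $\rho_j<1$, the mean value theorem gives $\sup_k|\hat\rho^k-\rho^k|\leqslant C\sqrt{\ell/n}$. It follows that $D_n(h_0)\leqslant A_n$ for large $n$.

Let $b^\circ$ be the grid point in $(\beta-2/\ell,\beta-1/\ell]$. Since $\log\hat\rho_j/\log\rho_j=1+o(1/\ell)$,

$$
\rho_j^\beta\leqslant\hat\rho_j^{\,b^\circ}\leqslant\rho_j^{\beta-3/\ell}. \tag{14}
$$

The first inequality gives $J_n(h_0;b^\circ)\leqslant A_n+2M^2/n\leqslant\frac32A_n$. The algorithm therefore accepts some $\hat b\geqslant b^\circ$.

Put $u=\hat h-h_0$. Acceptance and the second inequality in (14) give

$$
D_n(\hat h)\leqslant\tfrac32A_n,\qquad
\|u\|\leqslant\|u\|_{(\beta-3/\ell)}\leqslant C\ell^{d+1/2},\qquad
\|u\|_\mu\leqslant C\ell^{d+1/2}.
$$

Splitting the coefficients into those inside and outside $\mathcal K$ yields

$$
\|\mathcal Tu\|\leqslant D_n(\hat h)^{1/2}+D_n(h_0)^{1/2}+\Bigl(C\sqrt{\ell/n}+\max_j\rho_j^K\Bigr)\|u\|\leqslant C\ell^{d+1}n^{-1/2}.
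$$

This is the weak-error bound. Apply Lemma A.2 to $u/(C\ell^{d+1})$ with $L=\ell/2$, noting that $\beta-2/L\leqslant\beta-3/\ell$. It gives $\|u\|\leqslant C\ell^{2d+1}n^{-\kappa/2}$. ∎

*Proof of Theorem 3.4(ii).* Let $\epsilon=(2n)^{-1/2}$. Choose a real function $u$ that is feasible for $\mathfrak m_\infty(\epsilon)$ and has $\|u\|\geqslant\mathfrak m_\infty(\epsilon)/2$. For $\iota\in\{0,1\}$, let $Y$ take the values $\pm M/2$ with

$$
P_\iota(Y=M/2\mid X,Z)=\tfrac12\{1+\iota\,\mathcal Tu(Z)\}.
$$

These are valid probabilities because $|\mathcal Tu|\leqslant1$. The structural function under $P_\iota$ is $\iota Mu/2$, and both laws belong to $\mathcal P(\rho,\beta,M)$.

We have $\chi^2(P_1\|P_0)=\|\mathcal Tu\|^2\leqslant1/(2n)$. The $\chi^2$ divergence between the $n$-fold products is then at most $e^{1/2}-1<1$, so their total variation distance is below $1/2$. Under one of the two laws, any estimator has error at least $M\|u\|/4$ with probability at least $1/4$. Theorem 3.1 completes the proof. ∎

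*Proof of Proposition 3.6.* Taking $w=-1/(1+s^2)$ in (10) shows that $|h_{s,k}|\asymp k^{-1/4}\rho^{k\beta_s}$ for even $k\geqslant2$. Let $k$ be the smallest even integer with $\rho^{k(1+\beta_s)}\leqslant n^{-1/2}$. Then $k\asymp\log n$ and

$$
h_{s,k}^2\asymp n^{-\beta_s/(1+\beta_s)}(\log n)^{-1/2}.
$$

If $\hat r_kh_{s,k}\leqslant0$, every spectral estimate has squared error at least $h_{s,k}^2$. We show that this event has probability bounded away from zero.

Given $(Z_i,V_i)_{i\leqslant n}$, the variable $\hat r_k$ is normal. Its mean is $S=\mathbb E_n[(h_s(X)+aV)\phi_k(Z)]$, and its variance is $\sigma^2\mathbb E_n[\phi_k(Z)^2]/n$. Since $h_s$ is bounded and $V$ is independent of $Z$,

$$
\mathbb E[S^2]\leqslant\rho^{2k}h_{s,k}^2+C/n\leqslant C/n .
$$

Two classical facts about Hermite polynomials bound the conditional variance from below. First, under the density $\phi_k^2\varphi$, the law of $z/\sqrt k$ converges to the arcsine law on $[-2,2]$. Indeed, the three-term recurrence shows that its odd moments vanish and its moment of order $2j$ tends to $\binom{2j}{j}$. Hence

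$$
W=\phi_k(Z)^2\,\mathbf 1\{Z^2\leqslant\log n\}
$$

satisfies $c\leqslant\mathbb EW\leqslant1$. Second, Cramér's inequality $\phi_k(z)^2\leqslant2e^{z^2/2}$ gives $W\leqslant2\sqrt n$. Therefore $\operatorname{Var}(\mathbb E_nW)\leqslant2/\sqrt n$.

With probability at least $1/2$, we thus have both $|S|\leqslant Cn^{-1/2}$ and $\mathbb E_n[\phi_k(Z)^2]\geqslant c$. On this event, each sign of $\hat r_k$ has conditional probability bounded away from zero. This proves the first claim.

For the second claim, fix $\beta<\beta_s$. The design belongs to $\mathcal P(\rho,\beta,M)$ for some $M$, so Theorem 3.4 applies with exponent $\kappa(\rho,\beta)$. It remains to compare this exponent with $\kappa(\rho,\beta_s)$.

Let $u$ be feasible for $\mathfrak m_\infty(\epsilon)$ at order $\beta$, and put $\tilde u=\sum_k\rho^{(\beta_s-\beta)k}u_k\phi_k$. By Mehler's formula, $\tilde u$ is a conditional expectation of $u$, so $\|\tilde u\|_\infty\leqslant1$. Hence $\tilde u$ is feasible at order $\beta_s$. Interpolation gives

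$$
\|u\|=\|\tilde u\|_{(\beta_s-\beta)}\leqslant\|\tilde u\|^{\beta/\beta_s}.
$$

Theorem 3.1 then implies $\kappa(\rho,\beta)\geqslant(\beta/\beta_s)\,\kappa(\rho,\beta_s)$. Taking $\beta$ sufficiently close to $\beta_s$ completes the proof. ∎
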